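# Short Proofs of the Spanning Tree, Verification and Conversion Theorems for the *k*-Machine Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-machine model, the vertices of an $n$-vertex graph are distributed at random over $k$ machines, which communicate over links of bandwidth $W$. Klauck, Nanongkai, Pandurangan and Robinson showed that, for $W=1$, computing a spanning tree takes $\Omega(n/k)$ rounds when every machine must output the tree edges at its own vertices.

We prove this theorem by counting. Among $3^m$ suitable inputs, each one that is solved quickly can be described by about $3m/2$ bits together with the messages received by one machine. Since $2^{3/2}<3$, those messages must be long. The proof uses no entropy, tail inequality or binomial estimate. It gives $\Omega(n/(kW))$ expected rounds for all $k\ge2$ and every fixed error probability below $1/2$.

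We also give self-contained proofs of their other two theorems. One is the lower bound for verifying connectivity and spanning trees, which we obtain as $\Omega(n/(k^2W))$ in the same range of parameters. The other is the Conversion Theorem, for clique algorithms with polylogarithmic message size and polynomially many rounds.

## 1 Introduction

When a graph is spread over many machines, the time needed to process it is often dominated by communication. Klauck, Nanongkai, Pandurangan and Robinson [7] introduced the $k$-machine model to measure how much can be gained by adding machines. Their leading result is that computing a spanning tree requires $\Omega(n/k)$ rounds, although the network has about $k^2$ links. Their $\tilde O(n/k)$-round algorithm shows that this is tight up to polylogarithmic factors.

Our main purpose is to give an elementary proof of this lower bound. We then treat the two other theorems in the body of [7]. The three proofs are independent of each other, and our theorem numbers agree with those of [7].

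**1.1 Model** There are $k\ge 2$ machines $p_1,\dots,p_k$, with a link between every two. In each synchronous round, a link carries a possibly empty string of at most $W\ge1$ bits in each direction. There are fewer than $2^{W+1}\le 4^W$ such strings. Local computation costs nothing.

Each vertex $v$ of the input graph $G$ receives an independent, uniformly random *home machine* $h(v)$. The *input* of a machine is the list of edges at its vertices. All machines know the partition $h$, as in the hashing implementation of [7], and they may share random coins. Both allowances only strengthen the lower bounds.

In *spanning tree computation* (STC), $G$ is connected, and each machine must output all edges at its vertices of one common spanning tree. The same convention applies to minimum spanning trees (MST), breadth-first trees (BFS) and shortest-path trees (SPT). In the verification problems Conn and ST, the machines must output whether $G$ is connected and whether $G$ is a tree, respectively.

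**Notation.** A protocol has *$\epsilon$-error* if, on every input graph, it is correct with probability at least $1-\epsilon$. This probability and the expected number of rounds are taken over the coins and the partition. A lower bound on the expected number of rounds also bounds the worst-case complexity $\mathcal T^k_\epsilon$ of [7]. The notation $\tilde O$ hides polylogarithmic factors and additive terms.

**1.2 Our Results and Techniques**

**Lower Bounds.** Theorem 2.1 gives $\Omega(n/(kW))$ rounds for STC, for all $k\ge2$ and fixed $\epsilon<1/2$. For $k\ge 3$ we use the hard graphs of [7], with one edge added. We also take from [7] the idea of examining whichever of the two high-degree vertices has fewer tree edges.

The simplification is in the analysis. The proof in [7] computes a conditional entropy and uses a Chernoff bound to control what the partition reveals. It then bounds the entropy left after the output by another concentration step and a binomial sum. The case $k<7$ needs finer estimates, which are omitted there.

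We instead fix the edges of every low-degree vertex stored with one of the two high-degree vertices. Nothing then has to be subtracted for what the partition reveals, and a single injection handles all $k\ge3$, the range stated in [7]. A small change to the graph covers $k=2$.

Theorem 3.1 gives $\Omega(n/(k^2W))$ rounds for Conn and ST, again for all $k\ge 2$ and fixed $\epsilon<1/2$. The proof in [7] develops random-partition lower bounds for equality and disjointness, the latter by reworking Razborov's argument. We use the inner product function, which stays hard under the uniform distribution when the badly placed coordinates are fixed. One family of graphs of maximum degree three serves both problems, and the bound for ST allows two-sided error.

**Upper Bounds.** Theorem 4.1 simulates clique algorithms that have polylogarithmic message size and polynomially many rounds. The simulation is that of [7]. We replace its two-stage analysis, by the Bernstein and Chernoff inequalities, with one moment estimate.

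**1.3 Related Work** Gilbert and Li [3, Appendix A.3] reproduce the proof of the spanning tree bound from [7]. We know of no simpler earlier proof. They also give a deterministic simulation of broadcasts [3, Lemma 4.2], so Theorem 4.1(b) is included only for completeness.

Pandurangan, Robinson and Scquizzato [9] solve Conn in $\tilde O(n/k^2)$ rounds. They obtain the same bound for MST when each tree edge need only be output by some machine, so the output convention in Theorem 2.1 is essential. Their information-theoretic General Lower Bound Theorem [10] simplifies the $\tilde\Omega(n/k^2)$ bound for that weaker version of MST. It requires a large output and does not address verification.

The tools we use are known. Encoding arguments are surveyed in [8]. Ivanyos, Klauck, Lee, Santha and de Wolf [4] reduced inner product to connectivity for a fixed partition of the edges. They built on a parity construction of Dürr et al. [2], who attribute it to Henzinger and Fredman. Our graph in Section 3 is a variant suited to vertex partitions, and we analyze it by the classical discrepancy argument [1]. The moment method in Section 4 follows Janson, Oleszkiewicz and Ruciński [5, 6]. We prove everything that we need from these sources.

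## 2 Lower Bounds for Spanning Tree Computation

THEOREM 2.1. (LOWER BOUND FOR STC) *For every $\epsilon<1/2$ there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $k\ge2$ and $W\ge 1$. Every public-coin $\epsilon$-error protocol for STC takes at least $cn/(kW)$ expected rounds on some connected, unweighted $n$-vertex graph with fewer than $2n$ edges. The same holds for MST, BFS and SPT, with any approximation ratio.*

*Proof.* With unit weights and a fixed root, a solution to any of the last three problems is a spanning tree. It therefore suffices to treat STC. Assume first that $k\ge3$.

**The graphs.** Let $b=n-2$. Take two adjacent *hubs* $u,w$ and vertices $v_1,\dots,v_b$. Each index $i$ has one of three *types*: $v_i$ is attached to $u$ only, to $w$ only, or to both. Choose the types independently and uniformly. The resulting graph is always connected.

Given a spanning tree, say that a hub $s$ *serves* $i$ if $sv_i$ is a tree edge. Then:

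- **(A)** At most one index is served by both hubs, since two such indices would give a cycle.
- **(B)** An index that is not served by one hub is attached to the other, since the tree reaches every vertex.

**The count.** Say that the protocol *succeeds* if it stops within $T$ rounds with a correct output. Fix the coins and a partition with $h(u)\ne h(w)$. Call $i$ *hidden* if $h(v_i)\notin\{h(u),h(w)\}$, and let $m$ be the number of hidden indices. Fix the types of all other indices. This leaves $3^m$ equally likely graphs.

Consider one of these graphs on which the protocol succeeds. By (A), some hub $s$ serves at most $(m+1)/2$ hidden indices. Let $t$ be the other hub, and record the following.

| | Information | Possible values, at most |
|---|---|---|
| 1 | which hub is $s$ | $2$ |
| 2 | which hidden indices are attached to $s$ | $2^m$ |
| 3 | the messages received by machine $h(s)$ in the $T$ rounds | $4^{WkT}$ |
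| 4 | for each hidden index served by $s$, in increasing order, whether it is attached to $t$ (padded to $\lfloor (m+1)/2\rfloor$ bits) | $2^{(m+1)/2}$ |

*This record determines the graph.* Machine $h(s)$ holds neither $t$ nor any hidden $v_i$, so items 1 and 2 determine its input. Together with item 3 they determine its output, and hence the indices that $s$ serves. Item 4 says which of the hidden ones among these are attached to $t$. By (B), all other hidden indices are attached to $t$. Thus every type is known.

Put $\rho=\sqrt8/3<0.95$. The fraction of the $3^m$ graphs on which the protocol succeeds is therefore at most
$$
\frac{2\cdot 2^m\cdot 4^{WkT}\cdot 2^{(m+1)/2}}{3^m}\;\le\;3\cdot4^{WkT}\rho^{\,m}. \tag{1}
$$

**Averaging.** The hubs share a machine with probability $1/k$. Given distinct homes for the hubs, the indices are hidden independently, each with probability $q=1-2/k\ge1/4$. Under this conditioning,
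$$
\mathbb E[\rho^m]=\bigl(1-q(1-\rho)\bigr)^b\le(1-1/80)^b\le2^{-b/80}.
$$
For $T=\lfloor b/(320\,kW)\rfloor$, inequality (1) now gives
$$
\Pr[\text{success}]\le \frac1k+3\cdot2^{-b/160}.
$$
The protocol is correct with probability at least $1-\epsilon$. So with probability at least $1/2-\epsilon-3\cdot 2^{-b/160}$, it runs for at least $T+1>b/(320\,kW)$ rounds. Its expected running time on the random graph is thus $\Omega(n/(kW))$, and the same holds on some fixed graph. This proves the theorem for $k\ge3$.

**Two machines.** For $k=2$, let $b=\lfloor(n-2)/2\rfloor$ and replace each $v_i$ by an edge $u_iw_i$. The type of $i$ says whether $uu_i$, $ww_i$ or both are present. If $n$ is odd, add a leaf at $u$.

Say that $u$ serves $i$ if $uu_i$ and $u_iw_i$ are both tree edges, and symmetrically for $w$. Statement (A) holds as before. Statement (B) holds because, if $i$ is attached to only one hub, both of its edges are bridges and that hub serves it.

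Call $i$ hidden if $h(u_i)=h(u)$ and $h(w_i)=h(w)$, which happens with probability $q=1/4$. Items 1 and 2 again determine the input of $h(s)$, and its output again shows which hidden indices $s$ serves. The count and the averaging apply unchanged. ∎

*Remark.* For $k\ge3$ our graphs have diameter at most three. The introduction of [7] mentions diameter two, but this is not part of the theorem there, whose hard graphs typically have diameter four. We make no claim about diameter two.

## 3 Lower Bounds for Verification Problems

The next theorem allows error on both sides, so it also covers the one-sided protocols for ST considered in [7].

THEOREM 3.1. (ST VERIFICATION AND Conn) *For every $\epsilon<1/2$ there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $k\ge2$ and $W\ge1$. Every public-coin $\epsilon$-error protocol for ST or for Conn takes at least $cn/(k^2W)$ expected rounds on some $n$-vertex graph of maximum degree at most three.*

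**3.1 Inner Product** For bit strings $x,y$, write $\langle x,y\rangle=\sum_i x_iy_i \bmod 2$.

LEMMA 3.1. (LINDSEY'S LEMMA) *Let $\phi,\psi:\{0,1\}^g\to[-1,1]$. For independent uniform $x,y\in\{0,1\}^g$,*
$$
\bigl|\mathbb E[\phi(x)\psi(y)(-1)^{\langle x,y\rangle}]\bigr|\le2^{-g/2}.
$$

*Proof.* By Cauchy–Schwarz, the square of the left side is at most
$$
\mathbb E_x\Bigl(\mathbb E_y\,\psi(y)(-1)^{\langle x,y\rangle}\Bigr)^2
=\mathbb E_{y,z}\Bigl[\psi(y)\psi(z)\,\mathbb E_x(-1)^{\langle x,y\oplus z\rangle}\Bigr]\le2^{-g},
$$
because the inner expectation vanishes unless $y=z$. ∎

**3.2 Proof of Theorem 3.1**

**The graphs.** Let $b=\lfloor n/10\rfloor\ge2$ and $x,y\in\{0,1\}^b$. Block $i$ consists of five pairs of vertices $A_i,B_i,C_i,D_i,E_i$, with the vertices of each pair numbered $0$ and $1$. To *join* two pairs is to add the two edges between equally numbered vertices. To *cross* them is to add the other two edges.

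1. Join $A_i$ to $B_i$ and $C_i$ to $D_i$. For $i<b$, join $E_i$ to $A_{i+1}$.
2. If $y_i=0$, join $B_i$ to $C_i$. If $y_i=1$, cross them.
3. If $x_i=0$, join $E_i$ to $A_i$. If $x_i=1$, join $E_i$ to $D_i$.

Every pair after $A_1$ is matched to exactly one earlier pair. So we have two disjoint trees, each containing one vertex of every pair. Following a tree from $A_i$ to $E_i$ changes the vertex number exactly when $x_i=y_i=1$. Hence vertex $0$ of $A_1$ lies in the same tree as vertex $\langle x,y\rangle$ of $E_b$.

Now add an edge from vertex $0$ of $A_1$ to vertex $0$ of $E_b$. Attach the remaining $n-10b$ vertices as a path at vertex $1$ of $E_b$. The resulting graph $G(x,y)$ has maximum degree at most three. It is a tree if $\langle x,y\rangle=1$ and is disconnected otherwise. A protocol for either problem therefore computes $\langle x,y\rangle$.

**The cut.** Run the protocol on $G(x,y)$ for independent uniform $x,y$. Let $S=1$ if $p_1$ has given the right answer by round $T$, let $S=-1$ if it has given the wrong answer, and let $S=0$ otherwise. Then
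$$
\mathbb E[S]\ge1-2\epsilon-\Pr[\text{more than $T$ rounds}]. \tag{2}
$$

Give the first $\lceil k/2\rceil$ machines to Alice and the rest to Bob. At most $k^2/4$ links run between the two sides. The *transcript* of all messages on these links in the first $T$ rounds thus has at most $2^{Wk^2T}$ values.

Call block $i$ *split* if Alice holds $A_i,D_i,E_i$ and Bob holds $B_i,C_i$. In that case $x_i$ affects only Alice's input and $y_i$ affects only Bob's. Each side has at least a third of the machines, so the blocks are split independently, each with probability at least $\theta=3^{-10}$. Let $g$ be the number of split blocks.

Fix the coins, the partition and the bits of all unsplit blocks. Let $x',y'\in\{0,1\}^g$ be the remaining bits. If $(x',y')$ and $(x'',y'')$ produce the same transcript, then so does $(x',y'')$, by induction on the rounds. So the inputs that produce a given transcript form a product set.

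On such a set the output of $p_1$ depends only on $x'$. Also, $\langle x,y\rangle$ differs from $\langle x',y'\rangle$ by a fixed bit. Thus $S$ times the indicator of this set has the form $\phi(x')\psi(y')(-1)^{\langle x',y'\rangle}$ with $|\phi|,|\psi|\le1$. By Lemma 3.1, each transcript contributes at most $2^{-g/2}$ to the conditional expectation of $S$.

Summing over transcripts and averaging over what was fixed, we get
$$
\mathbb E[S]\le2^{Wk^2T}\,\mathbb E[2^{-g/2}]
\le2^{Wk^2T}\bigl(1-\theta(1-2^{-1/2})\bigr)^b
\le2^{Wk^2T-\theta b/4}.
$$
Take $T=\lfloor\theta b/(8k^2W)\rfloor$. By (2), the protocol runs for at least $T+1$ rounds with probability at least $1-2\epsilon-2^{-\theta b/8}$. Its expected running time is therefore $\Omega(n/(k^2W))$ on some $G(x,y)$. ∎

## 4 Simulating Clique Algorithms

**4.1 A Mapping Lemma** We first bound the load that a random partition puts on one machine or one link.

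LEMMA 4.1. (MAPPING LEMMA) *Let $p\ne p'$ be machines and let $r\ge1$ be an integer. Each of the following bounds fails with probability at most $2^{-r}$.*

**(1)** *Of a fixed set of $B$ vertices, at most $2(B/k+r)$ have home $p$.*

**(2)** *Fix a directed graph with $M$ arcs, no loops or repeated arcs, and in- and out-degrees at most $\Delta$. At most $2(M/k^2+2r\Delta/k+r^2)$ of its arcs have their tail at $p$ and their head at $p'$.*

*Proof.* In either case, write the count as a sum of indicators $Z=\sum_e I_e$, and write the claimed bound as $2\lambda$. Condition on an event $I_{e_1}=\dots=I_{e_j}=1$ of positive probability, where $0\le j<r$ and repetitions are allowed. This fixes the homes of some vertices and leaves the others independent and uniform. We claim that the conditional expectation of $Z$ is at most $\lambda$.

In (1), it is at most $j+B/k$.

In (2), at most $j$ vertices are fixed at $p$ and at most $j$ at $p'$. Among the arcs that can still be counted, at most $j^2$ have both ends fixed. At most $2j\Delta$ have exactly one end fixed, and each of these is counted with probability $1/k$. Each arc with no fixed end is counted with probability $1/k^2$. This proves the claim.

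It follows that
$$
\mathbb E[Z^{j+1}]=\sum_{e_1,\dots,e_j}\mathbb E[I_{e_1}\cdots I_{e_j}Z]\le\lambda\,\mathbb E[Z^j]\qquad(0\le j<r).
$$
Hence $\mathbb E[Z^r]\le\lambda^r$, and Markov's inequality gives $\Pr[Z>2\lambda]\le2^{-r}$. ∎

**4.2 The Conversion Theorem** In the *clique model*, every vertex of $G$ is a processor that knows its incident edges. In each round it may send one message to each other vertex. In a *broadcast algorithm*, a vertex that speaks in a round sends the same message to all vertices, or to all its neighbors in $G$.

We take messages to have $\operatorname{polylog}(n)$ bits, so longer messages must be split and counted in pieces. The letter $W$ also denotes the clique message size in [7], but the factor $1/W$ in the theorem needs a convention of this kind. Otherwise, with $W=n$ and $k=2$, part (a) would let one machine learn any graph from $\tilde O(n)$ bits.

THEOREM 4.1. (CONVERSION THEOREM) *Let $A_C$ be an $\epsilon$-error clique algorithm with messages of $\operatorname{polylog}(n)$ bits that runs for $T_C\le n^{O(1)}$ rounds. There is an $\epsilon$-error $k$-machine algorithm for the same problem, for $2\le k\le n$, whose running time satisfies the following with probability at least $1-1/n$.*

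**(a)** *If $A_C$ sends at most $M$ messages in total, and each vertex sends and receives at most $\Delta'\ge1$ messages per round, the time is*
$$\tilde O\Bigl(\frac{M}{k^2W}+T_C\Bigl\lceil\frac{\Delta'}{kW}\Bigr\rceil\Bigr).$$

**(b)** *If $A_C$ is a broadcast algorithm with at most $B$ broadcasts in total, the time is $\tilde O\bigl(\frac B{kW}+T_C\bigr)$.*

*Proof.* Each machine runs $A_C$ for its own vertices. In (a), a message for another machine is labeled with its sender and recipient and queued on the link to the recipient's home. In (b), a broadcast is labeled with its sender and queued once on every outgoing link. The receiving machines deliver it locally.

In each simulated round, the machines first announce the lengths of their longest queues and whether their vertices have halted. They then empty all queues, sending $W$ bits at a time. If the longest queue in round $t$ holds $L_t$ messages, this takes $\tilde O(1+L_t/W)$ rounds. The simulation is exact, so the error probability is unchanged.

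Fix the input and the coins of $A_C$. The $M_t$ messages or $B_t$ broadcasts of round $t$ are then independent of the partition. Apply Lemma 4.1 with $r=\lceil\log_2(nk^2T_C)\rceil=O(\log n)$, and take a union bound over rounds and ordered pairs of machines. With probability at least $1-1/n$, for every $t$,
$$
L_t\le2\Bigl(\frac{M_t}{k^2}+\frac{2r\Delta'}k+r^2\Bigr)\ \text{ in case (a)},\qquad
L_t\le2\Bigl(\frac{B_t}k+r\Bigr)\ \text{ in case (b)}.
$$
Summing over $t\le T_C$ gives both bounds. ∎

## 5 Conclusion

The spanning tree lower bound follows from one injection and the inequality $8<9$. In both lower bounds, the random partition is handled by fixing the coordinates that it places badly. This works because the coordinates are independent and the remaining ones form a smaller instance that is still hard. The same approach may shorten other random-partition lower bounds whose hard distributions have this property.
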